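# Nonconvex Rank of Bilinear Matrix Inequalities: Additivity and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract**

Branch and Bound (BB) methods for Bilinear Matrix Inequalities (BMIs) rely on formulations with few complicating variables. We study the least number of such variables over all exact BMI descriptions of a set, allowing any finite number of auxiliary variables and disjunctions. This nonconvex rank is shown to be additive on products of nonempty closed semialgebraic sets. Combined with a limit theorem, additivity yields two thresholds. First, the Lyapunov functions of a linear system that are maxima of two quadratic forms have a description of rank at most 2. For suitable stable systems, the rank grows at least linearly with the order for three forms, and quadratically for six. Second, the cone of nonnegative polynomials of a given even degree has rank zero in Hilbert's three cases. In every other case, although the cone is convex, its rank is at least an absolute constant times its dimension. Likewise, the cone of $n\times n$ copositive matrices has rank of order $n^2$.

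## 1 Introduction

This paper concerns the sets that admit a BMI description

---

$$S=\{p\in\mathbb R^N:\ \exists\, x\in\mathbb R^k,\ \exists\, y,\quad F(x;p,y)\succeq0\},\tag{1}$$

$$F(x;p,y)=F_0(p,y)+\sum_{i=1}^k x_iF_i(p,y),\tag{2}$$

---

where the $F_i$ are real symmetric matrices depending affinely on $(p,y)$. Their order and the dimension of $y$ are arbitrary. For fixed $x$ the constraint is a Linear Matrix Inequality (LMI). The corresponding *slice* of $S$ is thus the projection of the solution set of an LMI, also called a spectrahedral shadow, or simply a *shadow*. The entries of $x$ are the *complicating variables*.

The *nonconvex rank* $\operatorname{ncr}S$ of a semialgebraic set $S$ is the least $k$ such that $S$ is a finite union of sets of the form (1).

Early BB methods for BMIs branch on all variables [10]. Following the low-rank approach of [11], Tuan and Apkarian [18] branch on $x$ alone and measure the difficulty of a formulation by the dimension of $x$. Their first example is the stability test of [20], based on a Lyapunov function with two quadratic pieces. For a system of order $n$ it has $n(n+1)+2$ unknowns, of which only two are complicating. It is natural to ask how far such savings extend. When the usual formulation of a constraint has many complicating variables, can a better one have few?

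A negative answer requires a lower bound valid for all formulations. NP-hardness does not supply one, since it already occurs with one complicating variable [14]. Convexity arguments, such as the midpoint argument used for integer variables in [13], say nothing about convex sets.

For convex sets, the closest results are those of Scheiderer [17], Bodirsky, Kummer and Thom [4], and Fawzi [9]. They show that, apart from the classical exceptions, the cones of nonnegative polynomials, copositive matrices and separable matrices are not shadows. In our notation, they prove $\operatorname{ncr}\ge1$. The bounds of [2] concern a different resource, the order of the LMI blocks. The $\mathcal S$-procedure with three forms is well known to be conservative, and its failure is characterized in [1], but this does not exclude other exact descriptions with a few multipliers.

Our main tool is the identity

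$$\operatorname{ncr}(K\times L)=\operatorname{ncr}K+\operatorname{ncr}L$$

for nonempty closed semialgebraic sets. Thus no reformulation can save a complicating variable by treating independent constraints together. By contrast, the extension complexity of polytopes is not additive [12]. We also show that a bounded semialgebraic set cannot be approximated arbitrarily well by uniformly bounded sets with descriptions of fixed size and smaller rank. To prove that a set has large rank, it is then enough to obtain from it, in the limit, a product of many small sets of positive rank. This gives the bounds in Table 1.

| set | ambient dimension | nonconvex rank |
|---|---|---|
| Lyapunov functions with 2 pieces, any linear system of order $2n$ | $\Theta(n^2)$ | $\le2$ |
| 3 pieces, a suitable stable system, $n\ge3$ | $\Theta(n^2)$ | $\ge n-2$ |
| 6 pieces, a suitable stable system, $n\ge6$ | $\Theta(n^2)$ | $\ge\lfloor(n-4)^2/4\rfloor$ |
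| copositive or completely positive $n\times n$ matrices | $\binom{n+1}2$ | $\ge\lfloor n/10\rfloor^2$ |
| nonnegative polynomials in $n$ variables of even degree $d$, outside Hilbert's cases | $\binom{n+d}n$ | $\ge10^{-8}\binom{n+d}n$ |

Table 1: Bounds on the nonconvex rank

The rank never exceeds the ambient dimension. In the last three rows, therefore, no exact formulation saves more than a constant factor in the dimension of the branching space.

Section 2 puts BMI descriptions in a compact normal form. Section 3 proves the limit and additivity theorems, and Section 4 adapts them to convex cones. The bounds of Table 1 are derived in Section 5.

## 2 Normal form for BMI constraints

We use quantifier elimination, cell decomposition, semialgebraic choice and the basic properties of dimension [3, 8]. Convergence of sets is in the sense of Kuratowski: $K_\nu\to K$ means that every point of $K$ is a limit of points of $K_\nu$, and that every limit of such points along a subsequence lies in $K$. Replacing $K_\nu$ by its closure does not affect convergence.

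The following rules are immediate.

- Affine images, affine preimages and intersections with shadows do not increase the rank.
- The rank of a finite union is at most the largest of the ranks, and the rank of a product is at most their sum.
- Strict inequalities are allowed, since $F\succ0$ if and only if $\begin{bmatrix}F&I\\I&W\end{bmatrix}\succeq0$ for some symmetric $W$. In particular, (1) covers the constraints of [18].
- (*Homogenization.*) If $S$ is given by (1), then $\{(s,p):s>0,\ p/s\in S\}$ is described by $s>0$ and $sF(x;p/s,y/s)\succeq0$, with the same complicating variables.

We first show that only the dimension of a family of slices matters.

**Proposition 1** *Let $Z\subset\mathbb R^D$ be semialgebraic with $\dim Z\le k$, and let $F(z;p,y)$ be of the form (2) with $z\in\mathbb R^D$. Then*

$$\operatorname{ncr}\{p:\ \exists z\in Z,\ \exists y,\ F(z;p,y)\succeq0\}\le k .$$

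*In particular, $\operatorname{ncr}S\le N$ for every semialgebraic $S\subset\mathbb R^N$.*

**Proof** Call a semialgebraic function $\alpha$ on $X\subset\mathbb R^k$ *admissible* if the relation

$$x\in X,\qquad v=\alpha(x)u$$

is a finite disjunction of conditions $\exists y:\ H(x;u,v,y)\succeq0$, with $H$ of the form (2).

By cell decomposition, $Z$ is a finite union of images of semialgebraic maps defined on subsets of $\mathbb R^k$. If the components of these maps are admissible, we substitute them for $z$ in $F$ and replace each resulting product by a new variable. So it suffices to prove that every semialgebraic function is admissible.

Constants and coordinates are admissible. So are sums, products and quotients of admissible functions, provided the denominators do not vanish. Hence any sign condition on a polynomial in $x$ can be imposed. It follows that admissibility is preserved by restriction to semialgebraic subsets and by piecewise definitions.

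Every semialgebraic function $\alpha$ is piecewise a root of a polynomial $f(x,\tau)$ whose leading coefficient in $\tau$ does not vanish. We use induction on the degree $g$ in $\tau$. For $g=1$, $\alpha$ is a quotient. For $g>1$, the induction hypothesis applies on the set where $\partial_\tau f(x,\alpha(x))=0$.

On the remaining set, let $a(x)<\alpha(x)<b(x)$ be the nearest roots of $\partial_\tau f$. When there is no such root on one side, use instead the Cauchy bound for the roots of $f$, which is piecewise rational. Then $a$ and $b$ are admissible, and $\alpha$ is a simple root of $f$ and its only root in $[a,b]$. We claim that $v=\alpha u$ if and only if there are scalars $\mu,\kappa$ with

$$\kappa f(x,\tau)^2\pm\big(u\tau-v+\mu f(x,\tau)\big)\ge0\qquad\forall\tau\in[a,b].\tag{3}$$

Setting $\tau=\alpha$ in (3) gives $v=\alpha u$. Conversely, if $v=\alpha u$, take $\mu=-u/\partial_\tau f(x,\alpha)$. The expression in parentheses then has a double zero at $\alpha$, so (3) holds for large $\kappa$.

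Substituting $\tau=a+(b-a)\sigma$ in (3) gives two polynomials in $\sigma$ of degree at most $2g$. Their coefficients are linear combinations of $u,v,\mu,\kappa$ with admissible weights. By the Markov–Lukács theorem, such a polynomial is nonnegative on $[0,1]$ if and only if it equals $s_0+\sigma(1-\sigma)s_1$, with sums of squares $s_0,s_1$ of degrees at most $2g$ and $2g-2$. This is an LMI condition with auxiliary variables. Hence $\alpha$ is admissible.

For the last assertion, take $Z=S$ and the constraint $p=z$. □

Next we normalize the slices at their analytic centers. This plays the role of the rescaling of semidefinite factorizations in [5]. Fix a box $B\subset\mathbb R^N$ and an integer $s\ge1$. For $1\le r\le s$ and $0\le l<r(r+1)/2$, consider the data $z=(c,\Pi,E_1,\dots,E_l)$ in which

- $c\in B$, and $\Pi\in\mathbb R^{N\times l}$ has columns of norm at most $\operatorname{diam}B$;
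- $E_1,\dots,E_l$ are symmetric $r\times r$ matrices of trace zero, orthonormal for the trace inner product.

Set

$$S_z=\Big\{c+\Pi u:\ I+\sum_{i=1}^l u_iE_i\succeq0\Big\}.\tag{4}$$

Recording $r,l$ as two more coordinates and padding with zeros, we regard all these data as one compact semialgebraic set $\mathcal M\subset\mathbb R^D$. Here $D$ may be taken as large as needed. For $Z\subset\mathcal M$ write $U(Z)=\bigcup_{z\in Z}S_z$. By Proposition 1,

$$\operatorname{ncr}U(Z)\le\dim Z\tag{5}$$

for every nonempty semialgebraic $Z\subset\mathcal M$.

**Proposition 2** *(i) If $z_\nu\to z$ in $\mathcal M$, then $S_{z_\nu}\to S_z$ in the Hausdorff metric.*

*(ii) If a nonempty shadow $S\subset B$ is described by an LMI of order at most $s$, then $\overline S=S_z$ for some $z\in\mathcal M$.*

**Proof** (i) Eventually $r$ and $l$ are constant. The matrix in (4) has trace $r$ and squared Frobenius norm $r+|u|^2$, so feasibility implies $|u|\le r$. Limits of points feasible for $z_\nu$ are feasible for $z$. Conversely, if $u$ is feasible for $z$ and $0<\theta<1$, then $\theta u$ is strictly feasible for $z$, and hence feasible for $z_\nu$ when $\nu$ is large. These three facts prove (i).

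(ii) Write $\overline S$ as the closure of $\pi(C)$, where $\pi$ is affine and $C=\{u\in\mathbb R^l:G(u)\succeq0\}$ for an affine matrix $G$ of order $r\le s$. Choose this representation with $r+l$ minimal, allowing $r=0$. If $l=0$, then $S$ is a point and the claim is clear. Let $l>0$.

By minimality, $C$ has an interior point $u_0$. Suppose $G(u_0)v=0$ with $v\ne0$. The affine function $v'G(u)v$ then has a local minimum of zero at $u_0$, so it vanishes identically. This gives $G(u)v=0$ on $C$, hence everywhere, and $r$ could be lowered. Thus $G(u_0)\succ0$.

Suppose $C$ has a recession direction $h\ne0$. Then $H=G(h)-G(0)\succeq0$, and $\pi$ is constant along $h$ because $S$ is bounded. Let $\tilde G$ be the compression of $G$ to $\ker H$. By a Schur complement argument, $\tilde G(u)\succ0$ if and only if $G(u+\lambda h)\succ0$ for large $\lambda$. Strictly feasible points are dense in both solution sets, so $G$ may be replaced by $\tilde G$. But $\tilde G$ and $\pi$ are constant along $h$, and $l$ could be lowered. Hence $C$ is compact.

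Move the maximizer of $\det G$ on $C$ to the origin, and arrange $G(0)=I$ by a congruence. Stationarity says that the other coefficients of $G$ have trace zero. They are linearly independent because $C$ contains no line, so a linear change of $u$ makes them orthonormal. Now $C$ contains the unit ball, which gives the required bound on $\Pi$. □

The *format* of a description consists of $N$, $k$, the number of sets (1) in the union, the orders of their matrices and the dimensions of their vectors $y$. For a fixed format, let $K_a$ be the set described by the coefficient list $a$. Choose $s$ at least as large as all the matrix orders.

**Corollary 1** *There is a semialgebraic family of sets $Z_a\subset\mathcal M$, indexed by those $a$ with $K_a\subset B$, such that*

$$\dim Z_a\le k,\qquad K_a\subset U(Z_a)\subset\overline{K_a}.$$

**Proof** Consider the slice at $x$ of the $j$th set in the union. By Proposition 2 and semialgebraic choice, whenever this slice is nonempty its closure is $S_{z(a,j,x)}$ for a semialgebraic map $z$. Let $Z_a$ be the image of $(j,x)\mapsto z(a,j,x)$. □

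## 3 Additivity of the nonconvex rank

For a set $I$ of coordinates of $\mathbb R^D$, let $\pi_I$ be the corresponding projection. The next proposition says that a family of slices which becomes thin loses a parameter in the limit. It is related to Bröcker's results on limits of semialgebraic families [6], but we give a direct proof.

**Proposition 3** *Let $(Z_a)$ be a semialgebraic family of subsets of $\mathcal M$, let $\Lambda$ be a linear map on $\mathbb R^N$, and let $1\le e\le D$. Suppose that a sequence $a_\nu$ satisfies:*

*(a) no projection $\pi_I(Z_{a_\nu})$ with $|I|=e$ contains an open ball of radius $1/\nu$;*

*(b) $\Lambda U(Z_{a_\nu})$ converges to a semialgebraic set $K$.*

*Then $\operatorname{ncr}K\le e-1$.*

**Proof** Fix $I$ with $|I|=e$. By quantifier elimination, membership of $w$ in $\pi_I(Z_a)$ is determined by the signs of finitely many polynomials in $(a,w)$. Put $a=a_\nu$, and let $f_{I,\nu}(w)$ be the product of those polynomials that do not vanish identically in $w$. Scale it so that its coefficient vector has norm one. Its degree is bounded independently of $\nu$.

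A ball containing no zero of $f_{I,\nu}$ is either contained in $\pi_I(Z_{a_\nu})$ or disjoint from it. By (a), every point of $\pi_I(Z_{a_\nu})$ is therefore within $1/\nu$ of a zero of $f_{I,\nu}$.

Passing to a subsequence, we may assume $f_{I,\nu}\to f_I\ne0$ for every $I$. Set

$$Y=\{z\in\mathcal M:\ \Lambda S_z\subset K,\ \ f_I(\pi_Iz)=0\ \text{ for all } |I|=e\}.$$

This set is semialgebraic. None of its projections on $e$ coordinates has an interior point, so $\dim Y\le e-1$.

Let $p\in K$. By (b), $p$ is a limit of points $p_\nu\in\Lambda S_{z_\nu}$ with $z_\nu\in Z_{a_\nu}$. Let $z\in\mathcal M$ be a cluster point of $z_\nu$. Then $f_I(\pi_Iz)=0$ for all $I$, while Proposition 2(i) and (b) give $p\in\Lambda S_z\subset K$. Thus $K=\Lambda U(Y)$, and (5) completes the proof. □

**Theorem 1** *Let the sets $K_\nu$ lie in a common box and have descriptions of a common format with $k$ complicating variables. If $K_\nu$ converges to a semialgebraic set $K$, then $\operatorname{ncr}K\le k$.*

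**Proof** Apply Proposition 3 to the family of Corollary 1, with $e=k+1$ and $\Lambda$ the identity. Condition (a) holds because $\dim Z_a\le k$. □

In particular, taking the closure of a bounded set does not increase its rank. We now come to the main result of this section.

**Theorem 2** *If $K$ and $L$ are nonempty closed semialgebraic sets, then*

$$\operatorname{ncr}(K\times L)=\operatorname{ncr}K+\operatorname{ncr}L .$$

**Proof** Only the inequality $\ge$ needs proof. Suppose first that $K$ and $L$ are compact. Put $k=\operatorname{ncr}(K\times L)$ and $e=\operatorname{ncr}L$. Since $K$ is a projection of $K\times L$, we may assume $e\ge1$.

By Corollary 1, $K\times L=U(Z)$ for a semialgebraic set $Z$ with $\dim Z\le k$. Let $\Lambda_1,\Lambda_2$ be the projections on the two factors, and define

$$Z_a=\{z\in Z:\ a\in\Lambda_1S_z\},\qquad a\in K.$$

Then $\Lambda_2U(Z_a)=L$ for every $a\in K$. As $\operatorname{ncr}L=e$, no sequence $a_\nu$ can satisfy condition (a) of Proposition 3. Hence there is $\delta>0$ such that

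$$\text{for every }a\in K,\ \text{some }\pi_I(Z_a)\text{ with }|I|=e\text{ contains a ball of radius }\delta.\tag{6}$$

In particular $e\le k$.

Consider the points $w\in\mathbb R^e$ for which some fibre $Z\cap\pi_I^{-1}(w)$ has dimension greater than $k-e$. They form a semialgebraic set of dimension less than $e$, so its complement is dense. Choose a finite set $\Gamma$ in this complement which meets every ball of radius $\delta$ centered in the compact set $\bigcup_I\pi_I(\mathcal M)$. Put

$$Z'=\bigcup_{|I|=e}\ \bigcup_{w\in\Gamma}\ Z\cap\pi_I^{-1}(w).$$

Then $\dim Z'\le k-e$. By (6), $Z'$ meets every $Z_a$, so $K=\Lambda_1U(Z')$. Now (5) gives $\operatorname{ncr}K\le k-e$, as required.

For general closed sets, note that the rank of a set is the largest rank of its intersections with the closed orthants. We may therefore assume that $K$ and $L$ lie in nonnegative orthants. On each orthant use the map

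$$\varphi(p)=\frac{p}{1+\sum_ip_i},$$

which is a homeomorphism onto a bounded set.

In a description of $K\times L$, replace every slice by the product of its two projections. This product still lies in $K\times L$. Each set in the union is now described by two separate BMIs which share only $x$. Homogenizing them separately describes $\varphi(K)\times\varphi(L)$ with the same $x$. By Theorem 1 and the compact case,

$$\operatorname{ncr}(K\times L)\ge\operatorname{ncr}\overline{\varphi(K)}+\operatorname{ncr}\overline{\varphi(L)}.$$

Since $K$ is closed, $K=\{p\ge0:\varphi(p)\in\overline{\varphi(K)}\}$. Another homogenization gives $\operatorname{ncr}K\le\operatorname{ncr}\overline{\varphi(K)}$, and the same holds for $L$. □

## 4 Remarks on convex cones

For a closed convex semialgebraic cone $K$ with dual cone $K^*$, put

$$\rho(K)=\min\{\operatorname{ncr}K,\ \operatorname{ncr}K^*\}.$$

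The class of shadows is closed under duality and under convex hulls of finite unions (see [17, Introduction]). Hence $\rho(K)\ge1$ whenever $K$ is not a shadow. Theorem 2 gives

$$\rho(K_1\times\dots\times K_M)\ge\rho(K_1)+\dots+\rho(K_M).\tag{7}$$

**Corollary 2** *Let $K$ and $C$ be closed convex semialgebraic cones. If $C$ is the limit of a sequence of linear preimages of $K$, or of a sequence of linear images of $K$, then $\rho(C)\le\rho(K)$.*

**Proof** Call the sequence $K_\nu$, and let $B$ be a cube centered at the origin. The sets $K_\nu\cap B$ converge to $C\cap B$. They have descriptions of a common format with $\operatorname{ncr}K$ complicating variables. Homogenization and Theorem 1 give

$$\operatorname{ncr}C\le\operatorname{ncr}(C\cap B)\le\operatorname{ncr}K.$$

Convergence of closed convex cones implies convergence of their duals [16, Corollary 11.35], so $K_\nu^*\to C^*$. For a linear map $\Phi$ we have $(\Phi^{-1}K)^*=\overline{\Phi'K^*}$ and $(\Phi K)^*=(\Phi')^{-1}K^*$. The same argument therefore gives $\operatorname{ncr}C^*\le\operatorname{ncr}K^*$. □

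**Corollary 3** *Let $\Omega$ be a compact semialgebraic set, and let $\mathcal E$ be a finite-dimensional space of polynomials containing one that is positive on $\Omega$. For $V\subset\Omega$ put $K_V=\{f\in\mathcal E:f\ge0\text{ on }V\}$. If $V$ is the zero set in $\Omega$ of some $g\in K_\Omega$, then $\rho(K_V)\le\rho(K_\Omega)$.*

**Proof** If $f>0$ on $V$, then $f+\lambda g\in K_\Omega$ for large $\lambda$, by compactness. Such $f$ are dense in $K_V$. Thus $K_V$ is the closure of $K_\Omega+\mathbb Rg$, a linear image of $K_\Omega\times\mathbb R$. Since $\rho(K_\Omega\times\mathbb R)=\rho(K_\Omega)$, Corollary 2 applies. □

## 5 Applications

### 5.1 The $\mathcal S$-procedure and piecewise quadratic Lyapunov functions

We identify real symmetric matrices with quadratic forms. Let

$$\mathcal T_{m,n}=\Big\{(Q_1,\dots,Q_m):\ \max_i\ \xi'Q_i\xi>0\quad\forall\xi\in\mathbb R^n\setminus\{0\}\Big\}.$$

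Membership means that $Q_1$ is positive at all nonzero points where $Q_2,\dots,Q_m$ are nonpositive. This is the condition that the $\mathcal S$-procedure is meant to certify.

By Yuan's lemma [21], a pair belongs to $\mathcal T_{2,n}$ if and only if $(1-\delta)Q_1+\delta Q_2\succ0$ for some $\delta\in[0,1]$. Hence $\operatorname{ncr}\mathcal T_{2,n}\le1$ for all $n$. With one more form, no bound independent of $n$ is possible.

**Theorem 3** *(i) If $m\ge3$ and $n\ge3$, then $\operatorname{ncr}\mathcal T_{m,n}\ge n-2$.*

*(ii) If $m\ge6$ and $n\ge6$, then $\operatorname{ncr}\mathcal T_{m,n}\ge\lfloor(n-4)^2/4\rfloor$.*

**Proof** By repeating a form, it suffices to treat $m=3$ and $m=6$. In each case we construct quadratic forms $G_0$, $G=(G_1,\dots,G_{m-1})$ and $E$. They depend affinely on a parameter $\theta$ in a box $B$, which is a product of squares $[1/2,2]^2$. We write $V$ for the common zero set of $G_0$ and $G$.

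*Three forms.* Let $M=n-2$ and $\xi=(z,w)\in\mathbb R^M\times\mathbb C$, with $\mathbb C$ identified with $\mathbb R^2$. Choose unit complex numbers $\omega_1,\dots,\omega_M$ with distinct arguments in $(0,\pi/4)$. For $\theta=(\sigma_b,\tau_b)_{b\le M}$ set

$$G_0=\sum_b\sigma_bz_b^2-|w|^2,\qquad G_1+\mathrm iG_2=\sum_b\sigma_b\omega_b^2z_b^2-w^2,\tag{8}$$

$$E=\sum_b\big(z_b^2+\tau_bz_b\operatorname{Re}(\bar\omega_bw)\big).$$

The triangle inequality gives $G_0\ge-|G|$. Its equality case shows that the nonzero points of $V$ are those with exactly one nonzero $z_b$ and with $w=\pm\sqrt{\sigma_b}\,\omega_bz_b$. At these points $E=z_b^2(1\pm\tau_b\sqrt{\sigma_b})$. Thus

$$E>0\text{ on }V\setminus\{0\}\iff\sigma_b\tau_b^2<1\quad\forall b.\tag{9}$$

*Six forms.* Write $n-4=M+\tilde M$ with $M\tilde M=\lfloor(n-4)^2/4\rfloor$. Take two copies of (8) with all weights equal to one, in variables $(z,w)\in\mathbb R^M\times\mathbb C$ and $(\tilde z,\tilde w)\in\mathbb R^{\tilde M}\times\mathbb C$. They supply $G_1,G_2$ and $G_3,G_4$, respectively. Let $G_0$ be the sum of their two forms $G_0$. For $\theta=(\sigma_{ij},\tau_{ij})_{i\le M,\,j\le\tilde M}$ set

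$$G_5=\sum_iz_i^2-\sum_{i,j}\sigma_{ij}z_i\tilde z_j,\qquad E=\sum_j\tilde z_j^2-\sum_{i,j}\tau_{ij}z_i\tilde z_j.$$

Now $G_0\ge-2|G|$. On $V$, both summands of $G_0$ are nonnegative and hence vanish. So each of $z,\tilde z$ has at most one nonzero entry.

The equation $G_5=0$ leaves two kinds of nonzero points in $V$. Either $z=0$ and $\tilde z\ne0$, in which case $E>0$, or $z_i=\sigma_{ij}\tilde z_j\ne0$, in which case $E=\tilde z_j^2(1-\sigma_{ij}\tau_{ij})$. Every pair $(i,j)$ occurs. Thus

$$E>0\text{ on }V\setminus\{0\}\iff\sigma_{ij}\tau_{ij}<1\quad\forall i,j.\tag{10}$$

*Passage to the limit.* Let $\lambda^1,\dots,\lambda^m$ be the vertices of any simplex in $\mathbb R^{m-1}$ containing the ball of radius 3 about the origin. Define

$$Q_i^t(\theta)=G_0+\langle\lambda^i,G\rangle+tE,\qquad K_t=\{\theta\in B:\ (Q_i^t(\theta))_i\in\mathcal T_{m,n}\}.\tag{11}$$

Let $L^\circ\subset B$ be the set given by (9) or (10). On $V$ all the $Q_i^t$ equal $tE$, so $K_t\subset L^\circ$ for $t>0$. On the other hand,

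$$\max_iQ_i^t\ge G_0+3|G|+tE,$$

and $G_0+3|G|$ is nonnegative and vanishes only on $V$. By compactness of the unit sphere, every $\theta\in L^\circ$ belongs to $K_t$ for all small $t>0$. Hence $K_t\to\overline{L^\circ}$ as $t\downarrow0$, and Theorem 1 gives

$$\operatorname{ncr}\mathcal T_{m,n}\ge\operatorname{ncr}\overline{L^\circ}.$$

The set $\overline{L^\circ}$ is a product of $M$, respectively $M\tilde M$, planar sets. Each is defined in its square by $\sigma\tau^2\le1$, respectively $\sigma\tau\le1$. The midpoint of two distinct points on the curved boundary of such a set lies outside it. So the set is not a finite union of convex sets, and its rank is at least one. Theorem 2 completes the proof. □

Now consider the system $\dot\xi=A\xi$ and the function $\max_i\xi'P_i\xi$. Put $\mathcal L(P)=-(A'P+PA)$. Let $\mathcal V_m(A)$ be the set of tuples of positive definite matrices $(P_1,\dots,P_m)$ satisfying the usual decrease condition

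$$\xi'\mathcal L(P_i)\xi>0\quad\text{whenever }\xi\ne0\text{ and }\xi'P_i\xi=\max_j\xi'P_j\xi .\tag{12}$$

Yuan's lemma gives $\operatorname{ncr}\mathcal V_2(A)\le2$ for every $A$. This is the mechanism behind the low rank of the test in [18, 20]. It fails for three pieces, even without uncertainty in $A$.

**Theorem 4** *For $m\ge3$ and $n\ge3$ there is a Hurwitz matrix $A$ of order $2n$ with $\operatorname{ncr}\mathcal V_m(A)\ge n-2$. For $m\ge6$ and $n\ge6$ there is one with $\operatorname{ncr}\mathcal V_m(A)\ge\lfloor(n-4)^2/4\rfloor$.*

**Proof** Again it suffices to take $m=3$ or $m=6$, and we use the forms (11). Let $a$ be the unit vector for which $\langle a,G\rangle$ is $G_1$, respectively $(G_1+G_3)/\sqrt2$. This form is diagonal and nonsingular, with signs independent of $\theta$. Let $J$ be the diagonal matrix of these signs.

Let $\mu^2,\dots,\mu^m$ be the vertices of a simplex in $a^\perp$ containing the ball of radius 12 about the origin of $a^\perp$. Choose

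$$\lambda^1=-Ra,\qquad\lambda^j=Ra+\mu^j,\quad j\ge2.$$

For $R\ge6$ the resulting simplex contains the ball of radius 3. Since $J\langle a,G\rangle\succ0$, we can fix $R$ so large that

$$JQ_j^t(\theta)+Q_j^t(\theta)J\succ0\qquad\forall j\ge2,\ \theta\in B,\ t\in[0,1].\tag{13}$$

Set

$$A=\begin{bmatrix}-J&2J-I\\-J&J-I\end{bmatrix},\qquad P=\begin{bmatrix}I&-I\\-I&2I\end{bmatrix},\qquad\hat Q_i=\begin{bmatrix}Q_i^t(\theta)&0\\0&0\end{bmatrix}.$$

After a permutation of coordinates, $A$ consists of $2\times2$ blocks with trace $-1$ and determinant 1. Hence $A$ is Hurwitz and $\mathcal L$ is invertible. Moreover, $P\succ0$ and $\mathcal L(P)=\operatorname{diag}(0,2I)$.

For $j\ge2$, the upper left block of $\mathcal L(\hat Q_j)$ is the matrix in (13). By a Schur complement argument and compactness, there is $\epsilon>0$ such that $P+\epsilon\hat Q_j$ and $\mathcal L(P+\epsilon\hat Q_j)$ are positive definite for all $j\ge2$, $\theta\in B$ and $t\in[0,1]$. For a small fixed $\eta>0$, the matrices

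$$P_1=P+\eta\mathcal L^{-1}(\hat Q_1),\qquad P_j=P_1+\epsilon\hat Q_j,\quad j\ge2,$$

are then all positive definite, and $\mathcal L(P_j)\succ0$ for $j\ge2$.

Only the case $i=1$ of (12) remains. It reads

$$\big(\operatorname{diag}(\eta Q_1^t,2I),\ \epsilon\hat Q_2,\dots,\epsilon\hat Q_m\big)\in\mathcal T_{m,2n},$$

which is equivalent to $\theta\in K_t$. So $K_t$ is the intersection of $B$ with an affine preimage of $\mathcal V_m(A)$, and the proof ends as in Theorem 3. □

### 5.2 Positivity constraints

Polynomial Lyapunov functions and parameterized LMIs lead to nonnegativity constraints on polynomials. Let $\mathcal P_{n,d}(X)$ be the cone of polynomials of degree at most $d$ that are nonnegative on $X\subset\mathbb R^n$. Write

$$\mathcal P_{n,d}=\mathcal P_{n,d}(\mathbb R^n),\qquad\rho(n,d)=\rho(\mathcal P_{n,d}),\qquad N(n,d)=\binom{n+d}n.$$

For even $d$, we identify $\mathcal P_{n,d}$ with the cone of nonnegative forms of degree $d$ in $n+1$ variables. Hilbert's cases are $n=1$, $d\le2$ and $(n,d)=(2,4)$. In these cases every nonnegative polynomial is a sum of squares, so $\mathcal P_{n,d}$ is a shadow.

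Let $\mathcal C_n$ be the copositive cone, which consists of the quadratic forms nonnegative on $\mathbb R^n_+$. Its dual is the completely positive cone. We use two known results.

- For even $d$, the cone $\mathcal P_{n,d}$ is not a shadow outside Hilbert's cases [17, Corollary 4.25].
- The cone $\mathcal C_n$ is not a shadow for $n\ge5$ [4].

We need only the three instances

$$\rho(2,6)\ge1,\qquad\rho(3,4)\ge1,\qquad\rho(\mathcal C_5)\ge1.\tag{14}$$

**Theorem 5** *For all $n\ge1$,*

$$\rho(\mathcal C_n)\ge\lfloor n/10\rfloor^2,\qquad\rho(n-1,4)\ge\lfloor n/16\rfloor^4 .$$

**Proof** We begin with quartic forms. By restriction to a coordinate subspace, we may assume $n=16m$. Group the variables into vectors $z_{ai}\in\mathbb R^4$, with $a\le4$ and $i\le m$. Put $s_a=\sum_iz_{ai}$ and

$$g=\sum_a\sum_{i<j}|z_{ai}|^2|z_{aj}|^2+\sum_{a<b}|s_a-s_b|^4 .$$

The zero set $V$ of $g$ is the union of $m^4$ subspaces $V_\iota$, indexed by $\iota\in\{1,\dots,m\}^4$. On $V_\iota$, the four vectors $z_{a\iota_a}$ equal a common vector $u\in\mathbb R^4$, and all other vectors vanish.

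Given quartic forms $f_\iota$ on $\mathbb R^4$, let $F_\iota$ be the symmetric multilinear forms with $F_\iota(u,u,u,u)=f_\iota(u)$. The form

$$\sum_\iota F_\iota(z_{1\iota_1},z_{2\iota_2},z_{3\iota_3},z_{4\iota_4})$$

restricts to $f_\iota(u)$ on $V_\iota$. Hence the product of $m^4$ copies of $\mathcal P_{3,4}$ is a linear preimage of the cone of quartic forms nonnegative on $V$. Apply Corollary 3 on the unit sphere, then Corollary 2, (7) and (14). This gives $\rho(n-1,4)\ge m^4$.

For $\mathcal C_{10m}$, take $z_{ai}\in\mathbb R^5_+$ with $a\le2$ and $i\le m$, and use the copositive form

$$g=\sum_a\sum_{i<j}(\mathbf 1'z_{ai})(\mathbf 1'z_{aj})+|s_1-s_2|^2 .$$

Its zeros in the orthant form $m^2$ cones, on which $z_{1i}=z_{2j}=u\ge0$ and all other vectors vanish. For symmetric matrices $A_{ij}$, the form $\sum_{i,j}z_{1i}'A_{ij}z_{2j}$ restricts to $u'A_{ij}u$ on the $(i,j)$th cone. The same argument, with $\Omega$ the unit simplex, produces $m^2$ copies of $\mathcal C_5$. □

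To treat all degrees, we need two further constructions. The first uses Viro's patchworking substitution [19].

**Proposition 4** *Let $(q,e)=(2,6)$ or $(3,4)$. For every integer $d\ge e$,*

$$\rho(q,d)\ge N(q,d-e)/(e+2)^q .$$

**Proof** Let $\Gamma$ be the set of $\gamma\in(e+2)\mathbb N^q$ with $|\gamma|\le d-e$, where $|\gamma|$ is the sum of the entries. Rounding exponents down to multiples of $e+2$ shows that $\Gamma$ has at least $N(q,d-e)/(e+2)^q$ elements. The cubes $\gamma+[0,e]^q$ are disjoint, and each monomial $\xi^\gamma$ is a square.

Choose a convex piecewise affine function $\psi$ on $\mathbb R$ whose break points are exactly $(e+2)j$ and $(e+2)j+e$, for $0\le j\le d$. Put $\omega(\alpha)=\sum_i\psi(\alpha_i)$. For each $\gamma\in\Gamma$ there is an affine function $c_\gamma+\langle v_\gamma,\alpha\rangle$ which equals $\omega$ on $\gamma+[0,e]^q$ and is strictly smaller elsewhere.

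For a tuple $f=(f_\gamma)$ of polynomials of degree at most $e$, write $\sum_\gamma\xi^\gamma f_\gamma=\sum_\alpha a_\alpha\xi^\alpha$. For $t>0$ set

$$\Phi_tf=\sum_\alpha t^{\omega(\alpha)}a_\alpha\xi^\alpha=\sum_\gamma t^{c_\gamma}\,(\xi^\gamma f_\gamma)(t^{v_\gamma}\xi),$$

where $t^v\xi=(t^{v_i}\xi_i)_i$. If all $f_\gamma$ are nonnegative, then so is $\Phi_tf$.

Conversely, suppose that $f^t\to f$ along a sequence $t\downarrow0$ and that $\Phi_tf^t\ge0$. Then

$$0\le t^{-c_\gamma}(\Phi_tf^t)(t^{-v_\gamma}\xi)\longrightarrow\xi^\gamma f_\gamma(\xi),$$

so every $f_\gamma$ is nonnegative. Therefore $\Phi_t^{-1}\mathcal P_{q,d}\to(\mathcal P_{q,e})^\Gamma$. The claim follows from Corollary 2, (7) and (14). □

The second construction restricts polynomials to a grid, a device also used to bound Carathéodory numbers in [7].

**Proposition 5** *Let $d=2h\ge4$ and $1\le q\le n$. Then*

$$\rho(n,d)\ge\sum_\beta\rho(q,d-|\beta|),$$

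*where $\beta$ ranges over the points of $\Gamma=\{0,\dots,h-1\}^{n-q}$ with $|\beta|\le d-4$.*

**Proof** We may assume $q<n$. Write the variables as $(\xi,\zeta)\in\mathbb R^{n-q}\times\mathbb R^q$, and let $\xi_0$ be the homogenizing variable. Consider the nonnegative form

$$g=\sum_{i=1}^{n-q}\prod_{j=0}^{h-1}(\xi_i-j\xi_0)^2 .$$

Its zeros with $\xi_0=1$ form $\Gamma\times\mathbb R^q$. Its zeros with $\xi_0=0$ are the points $(0,0,\zeta)$, which are limits of the zeros $(\xi_0,0,\zeta)$ with $\xi_0\ne0$. So Corollary 3 gives

$$\rho(n,d)\ge\rho\big(\mathcal P_{n,d}(\Gamma\times\mathbb R^q)\big).$$

For polynomials $f_\beta(\zeta)$ of degree at most $d-|\beta|$, set

$$\Phi_tf=\sum_\beta t^{-|\beta|}\binom\xi\beta f_\beta(\zeta),\qquad\binom\xi\beta=\prod_i\binom{\xi_i}{\beta_i}.$$

At a point $\xi\in\Gamma$, the number $\binom\xi\beta$ is nonnegative. It vanishes unless $\beta\le\xi$ componentwise, and it equals one when $\beta=\xi$.

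Thus $\Phi_tf\ge0$ on $\Gamma\times\mathbb R^q$ whenever all $f_\beta$ are nonnegative. Moreover, if $f^t\to f$ as $t\downarrow0$, then $t^{|\beta|}(\Phi_tf^t)(\beta,\zeta)\to f_\beta(\zeta)$. Hence

$$\Phi_t^{-1}\mathcal P_{n,d}(\Gamma\times\mathbb R^q)\longrightarrow\prod_\beta\mathcal P_{q,d-|\beta|}.$$

Corollary 2 and (7) complete the proof. □

**Theorem 6** *Let $d$ be even, with $n\ge3$ and $d\ge4$, or with $n=2$ and $d\ge6$. Let $X\subset\mathbb R^n$ be semialgebraic with nonempty interior. Then the nonconvex ranks of $\mathcal P_{n,d}(X)$ and of its dual cone both lie between $10^{-8}N(n,d)$ and $N(n,d)$.*

**Proof** The upper bound is in Proposition 1. For the lower bound, translate $X$ so that the origin is an interior point. The cones $\mathcal P_{n,d}(X/t)$ are linear preimages of $\mathcal P_{n,d}(X)$ and converge to $\mathcal P_{n,d}$ as $t\downarrow0$. By Corollary 2, it suffices to bound $\rho(n,d)$.

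For $n=2$, Proposition 4 gives

$$\rho(2,d)\ge\frac{N(2,d-6)}{64}\ge\frac{N(2,d)}{28\cdot64}.$$

Let $n\ge3$ and $d=2h$. We need the following count.

(∗) *In any number $j$ of variables, at least half of the monomials of degree at most $d-4$ have all exponents less than $h$.*

This is clear if $h<4$ or $j=0$. Otherwise, the proportion of the other monomials is at most $a_j=jN(j,h-4)/N(j,2h-4)$, and

$$a_1=\frac{h-3}{2h-3}<\frac12,\qquad\frac{a_{j+1}}{a_j}=\frac{(j+1)(h-3+j)}{j(2h-3+j)}\le1 .$$

This proves (∗). With $\delta=d-3\ge1$, we also have

$$\frac{N(n,d-4)}{N(n,d)}=\prod_{i=0}^3\frac{\delta+i}{n+\delta+i}\ge\Big(\frac\delta{n+\delta}\Big)^4.\tag{15}$$

Suppose first that $n\le16\delta$. Propositions 4 and 5 with $q=3$, followed by (∗) and (15), give

$$\rho(n,d)\ge\frac1{216}\sum_\beta N(3,d-4-|\beta|)\ge\frac{N(n,d-4)}{432}\ge\frac{N(n,d)}{432\cdot17^4}.$$

Now suppose that $n>16\delta$. Put $m=\lfloor n/(16\delta)\rfloor\ge n/(32\delta)$ and $q=16m-1<n/\delta$. Every term in Proposition 5 is at least $\rho(q,4)\ge m^4$, by Corollary 2 and Theorem 5. By (∗) there are at least $N(n-q,d-4)/2$ terms. Furthermore,

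$$\frac{N(n-q,d-4)}{N(n,d-4)}=\prod_{i=1}^{\delta-1}\frac{n-q+i}{n+i}\ge\Big(1-\frac qn\Big)^{\delta-1}\ge\frac13 .$$

Since $m\delta/(n+\delta)\ge1/34$, inequality (15) yields

$$\rho(n,d)\ge\frac16\Big(\frac{m\delta}{n+\delta}\Big)^4N(n,d)\ge\frac{N(n,d)}{6\cdot34^4}.$$

All three denominators are smaller than $10^8$. □

A standard way to reduce the conservatism of sum-of-squares tests is to search for a multiplier, which leads to a BMI. Reznick [15] proved that, outside Hilbert's cases, no finite set of multipliers serves all nonnegative polynomials. Theorem 6 bounds the number of parameters that a sufficient family must have.

**Corollary 4** *Let $n,d$ be as in Theorem 6, and let $H$ be a semialgebraic set of nonzero nonnegative polynomials of bounded degree. Suppose that for each $f\in\mathcal P_{n,d}$ there is $g\in H$ such that $gf$ is a sum of squares. Then $\dim H\ge10^{-8}N(n,d)$.*

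**Proof** The Gram matrix condition for $gf$ to be a sum of squares has the form (2), with the coefficients of $g$ as complicating variables. It implies $f\ge0$. Proposition 1 therefore gives $\operatorname{ncr}\mathcal P_{n,d}\le\dim H$. □

We finish with a quantitative counterpart of [9].

**Corollary 5** *The cone of separable matrices on $\mathbb C^n\otimes\mathbb C^n$, which has dimension $n^4$, and its dual both have nonconvex rank at least $\lfloor n/16\rfloor^4$.*

**Proof** The dual consists of the Hermitian matrices $W$ for which $(u\otimes v)^*W(u\otimes v)\ge0$ on the product of the unit spheres. Apply Corollary 3 with

$$g=\sum_{i,j}\big(|u_iv_j-u_jv_i|^2+|u_i\bar v_j-u_j\bar v_i|^2\big).$$

Its zeros are the pairs in which $u$ and $v$ are unimodular multiples of one real unit vector $\xi$. The restriction $u=v=\xi$ maps the cone $K_V$ onto the cone of nonnegative quartic forms in $\xi$. Corollary 2 and Theorem 5 give the claim. □

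## 6 Concluding remarks

The nonconvex rank, minimized over all exact formulations, is additive on nonempty closed semialgebraic sets. Together with the limit theorem, this turns one small obstruction into a lower bound that grows with the problem. The dimension-independent rank of the two-piece Lyapunov test does not extend to three pieces. The copositive cone, and the cones of nonnegative polynomials outside Hilbert's cases, need a number of complicating variables proportional to their dimension.

These bounds concern exact descriptions of whole sets. They do not exclude conservative tests or approximations of growing size, and they are not running-time bounds for arbitrary algorithms. No attempt has been made to optimize the constant $10^{-8}$. We leave open the order of growth of $\operatorname{ncr}\mathcal T_{m,n}$ for $m=3,4,5$, and whether a convex set in $\mathbb R^N$ can have rank $N-o(N)$.
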